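# Nearly Tight Running Time Bounds for Single-Parent Evolution Strategies with Fixed Mutation and Arbitrary Selection on the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the 1/5-rule, the (1+1)-ES gains $L$ bits of precision on the $n$-dimensional sphere function in $\Theta(N)$ generations, where $N=nL$. For certain fixed mutation operators with elitist selection, exponential lower bounds are known. In this paper, we determine how much of this gap is forced by fixing the mutation distribution. We allow any distribution and any rule for choosing between parent and offspring, including rules that use memory and fitness values or accept worse points. For $L\ge\log n$, we prove that the expected running time, in the worst case over the optimum, is $\Omega(N\log\log N)$. We then construct a distribution and a non-elitist rule, both depending on $n$ and $L$, that attain this bound up to a factor $O((\log\log\log N)^2)$. Thus, no selection rule gives a fixed mutation operator linear convergence, but the unavoidable loss is only a factor $(\log\log N)^{1+o(1)}$.

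**Keywords:** Running time analysis · Continuous optimization · Evolution strategies · Fixed mutation

## 1 Introduction

Evolution strategies (ES) search a continuous space by adding random vectors to the current solution and selecting among the results. Adapting the distribution of these vectors is regarded as essential to their efficiency. To justify this view, one needs lower bounds for strategies that do not adapt.

Jiang, Qian and Tang [9] gave such bounds for the (1+1)-ES on the sphere function. When the mutation strength and the initial distance are constants, Gaussian mutation and uniform mutation in a ball need $e^{\Omega(n)}$ generations to halve the error, whereas $O(n)$ generations suffice with the 1/5-rule. We ask for the strongest lower bound that follows solely from the mutation distribution being fixed. Our setting extends theirs in three respects.

- Mutation. The distribution is arbitrary and may be tuned to the dimension and the target precision. It is the same in all generations.
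- Selection. Any rule may decide whether the offspring replaces the parent.
- Precision. The error must be reduced to $2^{-L}$ times the initial search radius. We write $N=nL$.

With the 1/5-rule, this task takes $\Theta(N)$ generations [1, 8]. A lower bound $\Omega(N)$ for our setting follows by counting the outcomes of selection, as in Teytaud and Gelly [13]. The stronger bounds that we know of concern particular selection rules. Chen and He [3] showed that invariant mutation with elitist selection has a sublinear average convergence rate. Dietzfelbinger et al. [5] proved that the best fixed distribution takes $\Theta(L^2)$ steps in a greedy one-dimensional process.

The known upper bounds are also quadratic in $L$. Golovin et al. [7] obtained $O(n(L+\log n)^2)$ with a fixed list of radii, and Doerr et al. [6] obtained $\Theta(nL(L+\log n))$ for harmonic mutation on a discrete analogue. In contrast, Lueker [11] showed that $O(L)$ independent uniform numbers are likely to have a subset sum within $2^{-L}$ of a given target. Hence a superlinear lower bound must use the fact that selection decides before it sees later mutations.

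In this paper, we first prove that every fixed distribution and every selection rule need $\Omega(N\log\min\{L,\log N\})$ generations for a random optimum, even if the rule knows the optimum. Second, we deduce that linear convergence fails almost surely for almost every optimum. Third, for $L\ge\log n$, we construct a strategy with expected running time $O(N\log\log N\,(\log\log\log N)^2)$. Its rule uses fitness values and memory, and it accepts worse offspring. It is not intended for practice. It shows that the lower bound cannot be substantially improved without restricting mutation or selection.

Section 2 gives the definitions and tools. Section 3 proves the lower bound, Section 4 presents the construction, and Section 5 concludes.

## 2 Preliminaries

This section describes the problem, the class of algorithms and the tools. We write $\log$ for the binary logarithm. All implied constants are absolute.

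### 2.1 Problem

We minimize the sphere function
$$f(x)=|x-o|,\qquad x\in\mathbb R^n,$$
where $o$ is the optimum and $|\cdot|$ is the Euclidean norm. The target precision is $2^{-L}$ for a positive integer $L$, and $N=nL$.

### 2.2 Single-Parent ES with Fixed Mutation

A strategy consists of a probability distribution $\mu$ on $\mathbb R^n$ and a selection rule.

*Initialization:* Set $\xi_0=0$ and evaluate it.

*Mutation:* In generation $t$, draw $Z_t\sim\mu$ independently of $o$ and of the past, and evaluate $\xi_{t-1}+Z_t$.

*Selection:* Choose $a_t\in\{0,1\}$ and set $\xi_t=\xi_{t-1}+a_tZ_t$.

In a *black-box* rule, $a_t$ is a measurable function of $Z_1,\dots,Z_t$, the fitness values seen so far, and an independent random seed. An *informed* rule may also depend on $o$. Elitist selection is a black-box rule, and every black-box rule is an informed rule.

**Running Time.** Let $T=\min\{t: f(\xi_t)\le2^{-L}\}$. We denote by $T^*(n,L)$ the infimum of $\sup_{|o|\le1}E(T)$ over all $\mu$ and all black-box rules.

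### 2.3 Analysis Tools

The progress rate used in [8, 9] is unsuitable here, since a general rule can make progress while moving away from the optimum. We use entropy instead.

**Entropy.** Let $\mathbb T=\mathbb R^n/\mathbb Z^n$. A random variable $V$ on $\mathbb T$ with density $q$ has entropy $h(V)=-\int q\ln q\le0$. For independent $Y,V,V'$, the mutual information satisfies
$$I(Y;Y+V+V')\le I(Y;Y+V)=h(Y+V)-h(V). \tag{1}$$
If $Y$ takes values in $\mathbb R^n$ and $G\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of it, then $I(Y;Y+G)\le E|Y|^2/(2\sigma^2)$. These are the data processing inequality and the Gaussian channel bound [4].

**Smoothness.** For a continuous $g\ge0$ on $\mathbb T$, a vector $z$ and an integer $y$, let
$$\Gamma_y(g,z)=\int\sqrt{g(x)g(x+yz)}\,dx.$$
For a density $g$, define
$$F_k(g,z)=\int\Big(2^{-k}\sum_{i=0}^{2^k-1}\sqrt{g(x+iz)}\Big)^2dx=\sum_{|y|<2^k}2^{-k}\big(1-|y|2^{-k}\big)\Gamma_y(g,z) \tag{2}$$
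and $A_\ell(g,z)=\frac1\ell\sum_{k=1}^{\ell}F_k(g,z)$. Averaging a function with a translate does not increase its $L^2$ norm, so $1=F_0\ge F_1\ge\dots\ge0$. Hence $A_\ell$ lies in $[0,1]$ and is nonincreasing in $\ell$.

**Exponential Moments.** For a random variable $\Lambda\in\{0,1,\dots\}$, put $\varphi(\Lambda)=E(2^\Lambda)-1\ge E(\Lambda)$. Let $P$ be Poisson with mean $t$, and let the variables in each formula below be independent. Since $2^{(\Lambda-P)_+}-1\le2^{-P}(2^\Lambda-1)$,
$$\varphi\big((\Lambda-P)_+\big)\le e^{-t/2}\varphi(\Lambda). \tag{3}$$
Since $E(2^P)=e^t$ and $e^x-1\le2x$ on $[0,1]$,
$$\varphi\Big(P+\sum_i\Lambda_i\Big)\le2\Big(t+\sum_i\varphi(\Lambda_i)\Big)\quad\text{whenever } t+\sum_i\varphi(\Lambda_i)\le1. \tag{4}$$

## 3 Superlinear Lower Bound for Every Selection Rule

In this section, we prove the following theorem.

**Theorem 1.** There are constants $c>0$ and $L_0$ with the following property. Let $n\ge1$, $L\ge L_0$ and $\lambda=\min\{L,\log N\}$, and let $o$ be uniform in an axis-parallel cube of side $1/\sqrt n$. Then, for every $\mu$ and every informed rule,
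$$P(T\le cN\log\lambda)\le\exp(-N^{1/4}).$$

We observe the error $\xi_t-o$ through added noise, which hides the directions in which mutation can act quickly. We show that the visible information decays slowly: each squaring of its remaining fraction costs $\Omega(N)$ generations.

### 3.1 Entropy Loss Caused by Selection

Lemma 1 states that selection along $z$ can remove entropy only if the noisy error is smoother along $z$ than the noise alone. In its application, $q$ is the density of the noise and $p_1$ is the part of the mass that accepts $z$.

**Lemma 1.** Let $q$ be a positive continuous density on $\mathbb T$. Let $\nu_0,\nu_1$ be nonnegative measures whose sum is a probability measure, and put $p_i=q*\nu_i$ and $p=p_0+p_1$. For all $z$ and all integers $\ell\ge1$,
$$\int p_1(x)\ln\frac{p(x+z)}{p(x)}\,dx\le480\,\ell\,\big(A_\ell(p,z)-A_\ell(q,z)\big)+2^{1-\ell}.$$

**Proof.** Put $r=\sqrt p$, $\alpha=\sqrt{p_1/p}$, $\beta=\sqrt{p_0/p}$, $K=2^{\ell-1}$ and
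$$\psi(x)=\sum_{0<|y|\le K}\frac{r(x)r(x+yz)\big(\alpha(x)-\alpha(x+yz)\big)^2}{|y|}.$$

*Step 1: bounding $\int\psi$.* The Cauchy–Schwarz inequality gives $\Gamma_y(p_i,z)\ge\nu_i(\mathbb T)\Gamma_y(q,z)$. Let a prime denote evaluation at $x+yz$. Since $\alpha^2+\beta^2=1$,
$$\Gamma_y(p,z)-\Gamma_y(q,z)\ge\int rr'(1-\alpha\alpha'-\beta\beta')\ge\frac12\int rr'(\alpha-\alpha')^2.$$
For $0<|y|\le K$, there is $k\in\{1,\dots,\ell\}$ with $2|y|\le2^k<4|y|$. For this $k$, the weight of $\Gamma_y$ in (2) is at least $1/(8|y|)$. Therefore
$$\int\psi\le16\,\ell\,\big(A_\ell(p,z)-A_\ell(q,z)\big). \tag{5}$$

*Step 2: a pointwise bound.* From now on, a prime denotes evaluation at $x+z$. Let $\alpha_*=\alpha'$ if $r'>r$, and $\alpha_*=\alpha$ otherwise. We claim that
$$p_1\ln\frac{p'}p\le2\alpha^2r(r'-r)\le\alpha_*^2(r'^2-r^2)-\tfrac12\alpha_*^2(r'-r)^2+10\psi. \tag{6}$$
The first inequality is $\ln t\le2(\sqrt t-1)$. If $r'\le r$, the second follows from $2r(r'-r)=(r'^2-r^2)-(r'-r)^2$. If $r'>r$, we use the same identity together with
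$$\begin{aligned}2(\alpha^2-\alpha'^2)r(r'-r)&\le4\alpha'(r'-r)\,r|\alpha-\alpha'|+2rr'(\alpha-\alpha')^2\\&\le\tfrac12\alpha'^2(r'-r)^2+10\,rr'(\alpha-\alpha')^2.\end{aligned}$$

*Step 3: level sets.* For $s>0$, let $U_s=\{r>s\}$. Call $x\in U_s$ a *first point* if $x-z\notin U_s$, and a *last point* if $x+z\notin U_s$. Then
$$\int\alpha_*^2(r'^2-r^2)=\int_0^\infty2s\Big(\int_{\text{first points}}\alpha^2-\int_{\text{last points}}\alpha^2\Big)ds. \tag{7}$$
Each first point $x$ starts a maximal run $x,x+z,x+2z,\dots$ in $U_s$.

Consider the first points whose runs have more than $K$ terms. The translates of this set by $0,z,\dots,(K-1)z$ are disjoint subsets of $U_s$. Since $\alpha\le1$, these points contribute at most $\int_0^\infty2s\,\mathrm{vol}(U_s)\,ds/K=1/K$ to (7).

For runs with $j\le K$ terms, translation by $(j-1)z$ matches first points with last points and preserves measure. Unmatched last points contribute a nonpositive amount. Let $\bar\alpha$ be the average of $\alpha$ over such a run. The contribution of the run is at most the sum of $|\alpha(x)^2-\bar\alpha^2|$ over its two ends $x$. At either end, Jensen's inequality gives
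$$(\alpha(x)-\bar\alpha)^2\le\frac1j\sum_{x+yz\text{ in the run}}\big(\alpha(x)-\alpha(x+yz)\big)^2\le\frac{\psi(x)}{r(x)s},$$
because $|y|<j$ and $r(x+yz)>s$. As $s<r(x)$, it follows that
$$2s\,|\alpha(x)^2-\bar\alpha^2|\le4\alpha(x)\sqrt{\psi(x)}+2\psi(x)/r(x).$$

The levels $s$ at which $x$ is a first point form an interval of length $d_-(x)=(r(x)-r(x-z))_+\le r(x)$. Integration over these levels gives at most
$$4\alpha\sqrt\psi\,d_-+2\psi\le\tfrac12\alpha^2d_-^2+10\psi.$$
The same holds for last points with $d_+(x)=(r(x)-r(x+z))_+$. Since $\int\alpha^2(d_-^2+d_+^2)=\int\alpha_*^2(r'-r)^2$, the quantity (7) is at most
$$\tfrac12\int\alpha_*^2(r'-r)^2+20\int\psi+1/K.$$
Integrating (6) now bounds the left side of the lemma by $30\int\psi+1/K$, and (5) completes the proof. ∎

### 3.2 Choice of the Noise

Let $G$ be $\mathcal N(0,2^{-L}\mathrm{Id})$ reduced modulo $\mathbb Z^n$, and put $B=-h(G)/2$. Reduction does not increase entropy, so $h(G)\le\frac n2\ln(2\pi e2^{-L})$. Hence $B\ge N/8$ for $L\ge15$.

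Let $\mathcal L$ be the set of powers of two in $[16,\lambda]$. For a random variable $V$ with density $g$, write $A_\ell(V)=\int A_\ell(g,z)\,d\mu(z)$. We choose the noise by an extremal principle, in the spirit of Petridis's proof of Plünnecke's inequality [12].

**Lemma 2.** For every $\mu$, there are random variables $V_\ell$ on $\mathbb T$, $\ell\in\mathcal L$, with the following properties. For the largest $\ell$, the symbol $V_{2\ell}$ means $G$.

1. $V_\ell$ is the sum of $V_{2\ell}$ and an independent random variable.
2. $A_\ell(Y+V_\ell)-A_\ell(V_\ell)\le I(Y;Y+V_\ell)/B$ for every $Y$ independent of $V_\ell$.
3. $h(V_{16})\le-B$.

**Proof.** In decreasing order of $\ell$, let $V_\ell$ maximize $A_\ell(V)-h(V)/B$ among all sums $V$ of $V_{2\ell}$ and an independent variable. The maximum exists because the probability measures on $\mathbb T$ form a weakly compact set, and convolution with a positive continuous density turns weak convergence into uniform convergence.

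Property 1 holds by construction. Property 2 follows from (1), because $Y+V_\ell$ is a competitor. Since $V_{2\ell}$ is also a competitor,
$$\frac{h(V_\ell)-h(V_{2\ell})}B\le A_\ell(V_\ell)-A_\ell(V_{2\ell})\le A_\ell(V_\ell)-A_{2\ell}(V_{2\ell}).$$
Summing over $\ell$ gives $h(V_{16})-h(G)\le B$, which is Property 3. ∎

### 3.3 Decay of the Visible Information

**Proof of Theorem 1.** Multiply all vectors by $\sqrt n$, keeping the notation, and put $X_j=\xi_j-o\bmod\mathbb Z^n$. Then $X_0$ is uniform on $\mathbb T$, and the target radius is $\sqrt n\,2^{-L}$. We may assume that the rule rejects every offspring after time $T$.

Put $D=N^{1/4}$, and suppose that $P(T\le\tau)\ge e^{-D}$ for an integer $\tau$. We show that $\tau>cN\log\lambda$. Let $E^*$ denote expectation conditional on $T\le\tau$. All entropies below refer to this conditional law.

*Step 1: the effect of conditioning.* Let $\mathcal H_j$ consist of $o$, the seed and $Z_1,\dots,Z_j$. Under the conditional law, and given $\mathcal H_j$, the vector $Z_{j+1}$ has density
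$$\rho_j(z)=\frac{P(T\le\tau\mid\mathcal H_j,Z_{j+1}=z)}{P(T\le\tau\mid\mathcal H_j)}$$
with respect to $\mu$. By telescoping and Jensen's inequality,
$$\sum_jE^*\!\int\rho_j\ln\rho_j\,d\mu=E^*\ln\frac1{P(T\le\tau\mid\mathcal H_0)}\le D.$$
The function $\rho\ln\rho-\rho+1$ is nonnegative, and it is at least $\frac12\rho\ln\rho$ for $\rho>8$. Hence the numbers $\eta_j=E^*\int_{\rho_j>8}\rho_j\ln\rho_j\,d\mu$ have sum at most $2D$.

*Step 2: a differential inequality.* Let $(J_s)_{s\ge0}$ be an independent Poisson process of rate one, and put $Y_s=X_{J_s}$. Take the noises of Lemma 2 independent of the run and of $J$, and define
$$\Phi_\ell(s)=I(Y_s;Y_s+V_\ell).$$
Fix $\ell\in\mathcal L$. Let $p_s$ be the density of $W=Y_s+V_\ell$, and let $p^{(j)}$ be that of $X_j+V_\ell$. These densities are uniformly bounded above and away from zero, and
$$\partial_sp_s=\sum_jP(J_s=j)\big(p^{(j+1)}-p^{(j)}\big).$$
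Write $a_{j+1}(z)$ for the decision taken after $\mathcal H_j$ when $Z_{j+1}=z$. Differentiating the entropy gives
$$-\Phi_\ell'(s)=\int E^*\Big[\rho_{J_s}(z)\,a_{J_s+1}(z)\ln\frac{p_s(W+z)}{p_s(W)}\Big]d\mu(z). \tag{8}$$

We split (8) according to whether $\rho=\rho_{J_s}(z)$ is at most 8. For the first part, fix $z$. Let $\nu_1$ be the law of $Y_s$ weighted by $\frac18\rho\,a_{J_s+1}(z)\mathbf 1_{\rho\le8}$, and let $\nu_0$ be the rest of this law. By Lemma 1 and Property 2 of Lemma 2, the first part is at most $3840\,\ell\,\Phi_\ell(s)/B+16\cdot2^{-\ell}$.

For $\rho>8$ and $t>0$, we have
$$\rho\ln t\le2^{-\ell}t+\rho\ln(2^\ell\rho)\le2^{-\ell}t+2\ell\rho\ln\rho.$$
We apply this with $t=p_s(W+z)/p_s(W)$, which has mean one. Altogether,
$$-\Phi_\ell'(s)\le\frac{3840\,\ell}B\,\Phi_\ell(s)+17\cdot2^{-\ell}+2\ell\sum_jP(J_s=j)\,\eta_j. \tag{9}$$
Since $\int_0^\infty P(J_s=j)\,ds=1$, the last term has total integral at most $4\ell D$.

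*Step 3: passing through the levels.* Let $\delta=10^{-5}$, and suppose that $\Phi_\ell(s_0)\ge B2^{-\ell/4}$. For $s_0\le s\le s_0+\delta B$, integrating (9) gives
$$\Phi_\ell(s)\ge2^{-\ell/8}B2^{-\ell/4}-B2^{-\ell}-4\ell D\ge B2^{-\ell/2}.$$
Here we used $\ell\ge16$ and, for large $L_0$, $4\ell D\le\sqrt N/8\le B2^{-\ell/2}$. By (1), $\Phi_{2\ell}\ge\Phi_\ell$, so the hypothesis holds for $2\ell$ at time $s_0+\delta B$.

The conditional density of $X_0$ is at most $e^D$. Property 3 therefore gives $\Phi_{16}(0)\ge B-D\ge B/16$, which starts the induction. Using (1) again, we obtain
$$I(Y_s;Y_s+G)\ge B2^{-\lambda/2}\ge\tfrac18\max\{\sqrt N,\;N2^{-L/2}\}\quad\text{for all } s\le\delta B|\mathcal L|. \tag{10}$$

*Step 4: comparison with success.* Let $s=2\tau+B$. By Chebyshev's inequality, $P(J_s<\tau)\le4/B$. On this event, the conditional information is at most $-h(G)=2B$. On its complement, $Y_s$ is the image of a vector of squared length at most $n4^{-L}$, and the Gaussian channel bound applies. Revealing which event occurs costs at most $\ln2$. Hence
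$$I(Y_s;Y_s+G)\le9+n2^{-L}.$$
For large $L_0$, this is below the bound in (10), so $2\tau+B>\delta B|\mathcal L|$. Since $B\ge N/8$ and $|\mathcal L|\ge\log\lambda-4$, the theorem follows. ∎

The cube $[0,1/\sqrt n]^n$ lies in the unit ball, so $T^*(n,L)=\Omega(N\log\lambda)$ for $L\ge L_0$. For $n\ge2$, this bound also holds when the initial distance is exactly one, as in [9]. To see this, choose the first $n-1$ coordinates of $o$ uniformly in $[0,1/\sqrt{n-1}]$, choose the last one so that $|o|=1$, and apply the proof to the first $n-1$ coordinates.

**Corollary 1.** Fix $n$, $\mu$ and an informed rule. For Lebesgue-almost every $o$, almost surely $\liminf_{t\to\infty}\frac1t\ln f(\xi_t)\ge0$. In particular, the convergence is not linear.

**Proof.** Let $o$ be uniform in a cube of side $1/\sqrt n$, and write $T_L$ for the running time at precision $2^{-L}$. Theorem 1 and the Borel–Cantelli lemma give $T_L/L\to\infty$ almost surely. If $f(\xi_t)\le2^{-\gamma t}$ held infinitely often for some $\gamma>0$, then so would $T_{\lfloor\gamma t\rfloor}\le t$, a contradiction. Countably many such cubes cover $\mathbb R^n$. ∎

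## 4 On the Effectiveness of Non-Elitist Selection

If $L\ge\log n$, then $\log N\le2L$, and Theorem 1 gives $T^*(n,L)=\Omega(N\log\log N)$ for large $N$. In this section, we nearly attain this bound.

**Theorem 2.** Let $L\ge\log n$ and let $N$ be sufficiently large. There are a finitely supported $\mu$ and a black-box rule such that, for every $o$ with $|o|\le1$,
$$E(T)=O\big(N\log\log N\,(\log\log\log N)^2\big).$$

A simple strategy computes $o$ and waits for one mutation for each of its binary digits. This takes $O(N\log N)$ generations, most of them spent on the last few digits. We instead stop waiting early and rewrite the missing digits in terms of fewer vectors, each of which can be proposed more often. Repeating this gives about $\log\log N$ stages. The cascade is modeled on the erasure codes of Luby et al. [10].

Giving each stage its own mutations would lose another factor $\log\log N$. We therefore let one mutation carry a component for every stage, and arrange that the unwanted components land where they can be removed later. This use of a product structure is inspired by scheduling with induced matchings [2].

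### 4.1 A Redundant Number System

Put $S=\lceil\log\log N\rceil$ and $d=\lceil\log S\rceil+1$. Let $m$ be the largest power of two not exceeding $(\log N)/(2d)$, and let $w_0$ be the least power of two that is at least $(d+5)S$. The stages are indexed by
$$\mathcal W=\{w_0,2w_0,4w_0,\dots,m/2\}.$$
For large $N$, we have $1\le|\mathcal W|\le S$.

Let $\mathcal T=\{1,\dots,2^d-1\}$ be the binary tree with root 1, in which $u$ has children $2u$ and $2u+1$. Its depths are $0,\dots,d-1$, and $|\mathcal T|\ge S$. A *part* is an element $\pi=(\pi_w)_{w\in\mathcal W}$ of $\Pi=\mathcal T^{\mathcal W}$. A *position* is an element of $\Omega=\{0,1\}^m\times\{1,\dots,\kappa\}$, and its $m$ bits are indexed modulo $m$. Here $\kappa$ is the least integer such that
$$M:=|\Pi||\Omega|\ge n\lceil2L/m\rceil.$$
Since $|\Pi|2^m\le2^{dS+m}=N^{o(1)}$ and $m\le2L$, we have $2N/m\le M\le5N/m$.

Define a linear map $\iota:\mathbb Z^{\Pi\times\Omega}\to\mathbb R^n$ as follows. It sends $n\lceil2L/m\rceil$ basis vectors to the vectors $2^{-jm}e_i$, where $1\le j\le\lceil2L/m\rceil$ and $1\le i\le n$, and it sends the others to zero. Expanding $o$ in base $2^m$ gives an integer vector $v$ with
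$$|v|_\infty\le2^m,\qquad|\iota v-o|\le\sqrt n\,2^{-2L}\le2^{-L}.$$
It suffices to accept mutations whose sum is $\iota v$.

We use the butterflies of the fast Walsh–Hadamard transform. Let $H_k$ act by $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ on each pair of coordinates whose indices differ only in bit $k$ of the position. These maps commute, and $H_k^2=2\,\mathrm{Id}$. Put $U_k=H_0\cdots H_{k-1}$, so that $U_{2m}=2^m\mathrm{Id}$.

A *site* is a triple $\sigma=(\pi,k,x)$ with $\pi\in\Pi$, $0\le k\le2m$ and $x\in\Omega$. Its vector is $y_\sigma=U_ke_{(\pi,x)}$.

**Lemma 3.** We can write $v=\sum_\sigma c_\sigma y_\sigma$ with integers $c_\sigma$ such that $c_\sigma\in\{0,1\}$ for $k<2m$ and $|c_\sigma|\le2m+1$ for $k=2m$.

**Proof.** The image of $\mathbb Z^2$ under the butterfly consists of the pairs with even sum. Starting with $v_0=v$, we can thus write $v_k=c_k+H_kv_{k+1}$, where $c_k$ is a 0–1 vector and $v_{k+1}$ is integral. This gives $v=\sum_{k<2m}U_kc_k+2^mv_{2m}$.

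For $k\le m$, the absolute row sums of $U_k$ are $2^k$. For $m\le k\le2m$, we have $U_k=2^{k-m}H_{k-m}\cdots H_{m-1}$, and they are $2^m$. Hence $|v_{2m}|_\infty\le2m+1$. ∎

For a power of two $w\le m$, a *$w$-site* is a site for which $k<2m$ is a multiple of $w$. The number of $w$-sites is
$$s_w=2mM/w\in[4N/w,\;10N/w].$$
For $k<2m$ and $k'=w\lfloor k/w\rfloor$, expanding $H_{k'}\cdots H_{k-1}$ gives
$$y_{(\pi,k,x)}=\sum_{x'}\pm\,y_{(\pi,k',x')}, \tag{11}$$
where $x'$ ranges over the $2^{k-k'}$ positions that agree with $x$ outside bits $k',\dots,k-1$. We call this *rewriting to width $w$*.

A *$w$-fibre* is a maximal set of $w$-sites with the same $\pi$ and $k$ whose positions agree outside bits $k,\dots,k+w-1$. The right side of (11) lies in one $w$-fibre.

### 4.2 Mutation Distribution and Selection Rule

The distribution $\mu$ is the uniform mixture of five families. All choices below, including signs, are independent and uniform. Vectors in the first four families are mapped to $\mathbb R^n$ by $\iota$.

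1. *Opening.* Take $\pm y_\sigma$ for a 1-site $\sigma$.
2. *Shared.* Choose a *class* $\gamma\in\Pi$, and add up one component for each $w\in\mathcal W$. If $\gamma_w$ is a leaf, the $w$-component is zero. Otherwise, obtain $\pi$ from $\gamma$ by replacing $\gamma_w$ with one of its two children. The $w$-component is $\pm y_\sigma$ for a $w$-site $\sigma$ in part $\pi$.
3. *Root.* Choose $w\in\mathcal W$, and take $\pm y_\sigma$ for a $w$-site $\sigma$ with $\pi_w=1$.
4. *Closing.* Take $\pm y_\sigma$ for a site $\sigma$ with $k\in\{0,m,2m\}$.
5. *Binary.* Take $\pm2^je_i$ with $1\le i\le n$ and an integer $j\in[-2L,3\log N]$. There are $O(N)$ such vectors.

We may assume that the rule sees all the choices that produced $Z_t$, since it can sample them from their conditional law given $Z_t$.

The rule first rejects everything until it has seen a binary mutation along each axis. This takes $O(n\log(2n))=O(N)$ generations in expectation. It computes $o$ from $f(z)^2-f(0)^2=|z|^2-2\langle o,z\rangle$, and then computes the coefficients of Lemma 3. From then on, it maintains a representation $\sum_\sigma c_\sigma y_\sigma$ of $v$ minus the accepted vectors.

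A *round* serves a specified set of sites with a specified family. The rule accepts a proposal $\pm y_\sigma$ exactly when $\sigma$ is served, $c_\sigma\ne0$, and the sign is that of $c_\sigma$. A round of *strength $t$* lasts a Poisson number of generations, with the mean chosen so that each served site is proposed with each sign $t$ times in expectation. The resulting counts are independent Poisson variables.

*Opening phase:* Serve all 1-sites with the opening family, at strength $12dw_0$. Rewrite to width $w_0$.

*Stage $w$, for each $w\in\mathcal W$ in increasing order:* Run $d$ rounds of strength $12dw$. Round $i=0,\dots,d-1$ serves the $w$-sites for which $\pi_w$ has depth $d-1-i$.

- Rounds $i<d-1$ use the shared family and base the decision on the $w$-component only. After an acceptance, the other components are rewritten to width $w$ and subtracted from the representation as well.
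- The last round uses the root mutations that chose $w$.

After these rounds, rewrite to width $2w$.

*Closing phase:* If all $|c_\sigma|\le3\log N$, use the closing family until all coefficients vanish.

*Fallback:* If this test fails, or if the opening phase and the stages reach $N^2$ generations, discard the representation. Expand $o-\xi_t$ in binary and wait for the required binary mutations.

The construction depends on one property. In a shared mutation of class $\gamma$, every component other than the $w$-component lies in a part whose $w$-coordinate is $\gamma_w$. Hence, in stage $w$, **the side effects of a round land only on sites served in the next round.**

### 4.3 Running Time

**Lemma 4.** Without the limit of $N^2$ generations, the test of the closing phase fails with probability $O(1/\log N)$.

**Proof.** We dominate the coefficients by *loads* $\Lambda_\sigma$ that have enough independence for (3) and (4).

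*Definition of the loads.* In a shared round of stage $w$, a decision depends only on the past and the $w$-component. Given the class, the other components can therefore be sampled after acceptance. For each class $\gamma$ that can be accepted in the round, prepare an infinite list of independent samples of these components. The $j$-th accepted mutation of class $\gamma$ uses the $j$-th entry.

In round $i$ of stage $w$, put
$$\theta=4^{-(d-i)w},\qquad b=2\theta s_w\log^2N.$$
Give each list an independent Poisson *budget* with mean $b$. The budgets are used only in the analysis.

Initially, every 1-site has load 1. The loads then change as follows.

- In a round, the load of a served site becomes $(\Lambda_\sigma-P_\sigma)_+$. Here $P_\sigma$ counts its proposals with the sign that $c_\sigma$ had at the start of the round, taking the positive sign if $c_\sigma=0$. These counts are independent Poisson variables, independent of the past.
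- In a shared round, take all list entries within the budgets, used or not, and rewrite their components to width $w$. Each occurrence of a site increases its load by one.
- On rewriting to a larger width, each new load is the sum of the old loads that contribute to it in (11).

As long as no class has been accepted more often than its budget, $|c_\sigma|\le\Lambda_\sigma$ for all sites with $k<2m$.

*Independence.* We claim that, within each part, the load vectors of distinct fibres of the current width are independent. This holds initially and is preserved by serving.

In a shared round of stage $w$, part $\pi$ can receive a $w'$-component, $w'\ne w$, only from the class obtained by replacing $\pi_{w'}$ with its parent. Different $w'$ give different classes. The budgeted components in $\pi$ thus form a Poisson process of total mean at most $Sb$. Each of them affects only one fibre, so independence is preserved.

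Finally, consider rewriting from width $w$ to a larger width $w'\le m$. Each old fibre contributes to only one new fibre, so independence is again preserved. Moreover, each new load is a sum of fewer than $2^{w'}$ old loads from distinct fibres. Indeed, two contributing sites with the same $k$ differ in one of the bits $k',\dots,k-1$, and these are distinct modulo $m$ from the bits $k,\dots,k+w-1$.

*Moments.* We show that all loads satisfy $\varphi\le4^{-dw}$ at the start of stage $w$, and that the loads served in round $i$ satisfy $\varphi\le\theta$ at the start of that round.

After the opening round, (3) gives $\varphi\le e^{-6dw_0}\le2^{-8dw_0}$. After rewriting, (4) gives $\varphi\le2^{w_0+1-8dw_0}\le4^{-dw_0}$.

Consider a shared round. Each budgeted component has a uniform position, so its rewritten form contains a given site with probability at most $2^w/|\Omega|$. The increase in the load of a site is therefore Poisson with mean at most
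$$\frac{Sb2^w}{|\Omega|}\le\theta2^w\cdot2Sm|\Pi|\log^2N\le\theta2^w2^{(d+4)S}\le\frac{\theta4^w}4.$$
The sites of the next round had $\varphi\le4^{-dw}\le\theta$ before this increase. By (4), they now have $\varphi\le2(\theta+\theta4^w/4)\le\theta4^w$, as required.

Each site is served once in stage $w$, with $\varphi\le1$, and receives no later side effects in that stage. By (3), it ends with $\varphi\le2^{-8dw}$. Rewriting then gives $\varphi\le2^{2w+1-8dw}\le4^{-2dw}$, which completes the induction.

*Failure probability.* Until the first budget is exceeded, the number of acceptances in a round is at most the total load of the served sites. This total has mean at most $\theta s_w$, so it exceeds $b/2$ with probability at most $1/\log^2N$.

Since $\theta\ge2^{-dm}\ge N^{-1/2}$, we have $b\ge\sqrt N$. By Chebyshev's inequality, some budget of the round is below $b/2$ with probability at most $4|\Pi|/b\le1/\log^2N$. Over all rounds, a budget is exceeded with probability at most $2dS/\log^2N=O(1/\log N)$.

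Each of the $2M$ final loads has $\varphi\le1$, so it exceeds $3\log N$ with probability at most $2N^{-3}$. The coefficients with $k=2m$ are unchanged, and their absolute values are at most $2m+1\le3\log N$. ∎

**Proof of Theorem 2.** Each signed 1-site is proposed by the opening family with probability $1/(10s_1)$. The opening phase thus takes $O(dw_0N)=O(d^2SN)$ generations in expectation.

In stage $w$, a signed $w$-site with $\pi_w\ne1$ is the $w$-component of a shared mutation with probability $1/(20s_w)$. A signed $w$-site with $\pi_w=1$ is proposed by a root mutation that chose $w$ with probability
$$\frac{|\mathcal T|}{10|\mathcal W|s_w}\ge\frac1{10s_w}.$$
Each round therefore has expected length $O(dws_w)=O(dN)$. All stages together take $O(d^2SN)$ generations in expectation.

In the closing phase, each of $3M$ sites needs at most $3\log N$ proposals of the right sign, each of which arrives with probability $1/(30M)$. By Chernoff's bound and a union bound, the expected length is $O(M\log N)=O(dN)$. At its end, the parent is $\iota v$.

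By Lemma 4 and Markov's inequality, the fallback is used with probability $O(1/\log N)$. All mutations accepted before it have maximum norm at most $2S$, so at that point $|o-\xi_t|_\infty\le1+2SN^2\le N^3$. The binary family then suffices to reach precision $2^{-L}$. By the coupon collector bound, this takes $O(N\log N)$ generations in expectation, whatever happened before. The fallback thus adds $O(N)$ to $E(T)$.

In total, $E(T)=O(d^2SN)$, which is the claimed bound. ∎

## 5 Conclusion

In this paper, we studied single-parent evolution strategies with a fixed mutation distribution and arbitrary selection on the sphere function. For $L\ge\log n$ and $N=nL\to\infty$, Theorems 1 and 2 give
$$T^*(n,L)=N(\log\log N)^{1+o(1)}.$$
Comparison with the $\Theta(N)$ generations of the 1/5-rule shows that adapting the mutation is necessary for linear convergence in this class, even if selection knows the optimum. It also limits how far the lower bounds of [9] can be generalized. In this range of $L$, any larger power of $\log\log N$ requires a restriction on the distribution or the selection rule.

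Two questions remain open. Our bounds differ by a factor $O((\log\log\log N)^2)$, and we do not know whether it can be removed. For $L_0\le L<\log n$, Theorem 1 still applies, but we have not proved a matching upper bound.
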